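# When Familiarity Is Enough: Recovering Memory Geometry from Runner-Up Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory system answers many queries against one corpus, and each answer leaves behind a short list of similarity scores. For a single query, even the complete score profile cannot tell RF-Mem whether Recollection is worth its cost, because the profile omits memory–memory geometry. We ask whether the accumulated lists contain that geometry. They do whenever the queries cover the sphere, even if the queries, their distribution, and the dimension are unknown. For every corpus in general position, the highest runner-up score attained by each top-two pair determines the whole Gram matrix, and a semidefinite program recovers it. This uses two identities and one score per query. The single-query barrier persists if the log keeps every score but only one identity, or the whole ranking but no score. From $T$ lists of length $2\le k<d$ in dimension $d$, the program has error $O(T^{-1/(d-k)})$, improving to $O(T^{-2/(d-k)})$ for weakly correlated memories. Explicit families attain both exponents, and recovery becomes exact at $k=d$. For two-round single-beam retrieval, the resulting router has vanishing regret, with a matching lower bound in the weakly correlated case.

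## 1 Introduction

A personal memory outlives the query that searches it. A router facing its thousandth query has seen the same memories scored many times, although it has never seen two of them compared with each other. Information that is absent from one observation may therefore be present in the history.

RF-Mem (Zhang et al., 2026) chooses between one-shot Familiarity and iterative Recollection using initial similarity scores. Anonymous (2026) constructs corpora with identical score profiles and opposite optimal actions, locates the missing information in the memory–memory Gram entries, and prices direct probes of those entries. We keep the corpus fixed, allow no probes, and ask what the ordinary log of Familiarity results reveals.

Counting suggests that it reveals nothing. A hidden unit query adds $d-1$ unknowns, while a list of length $k<d$ adds only $k$ equations. The unknown query distribution also confounds the frequencies of the lists. The information lies instead in inequalities: a unit query cannot score two distant memories highly, and every unlisted memory scored below the listed ones.

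**Contributions.** First, we prove a rigidity theorem. For each pair of memories, record the largest second-place score with which that pair can occupy the top two positions. These records determine every Gram entry, including those of pairs that never appear together. The true corpus is the most spread-out configuration, for an explicit weighting, that can reproduce the records. Neither the second identity nor the score can be dropped.

Second, we determine how recovery depends on log depth. For $2\le k<d$, a corpus in general position can be recovered to accuracy $\varepsilon$ from $O(\varepsilon^{-(d-k)})$ entries, and order $\varepsilon^{-(d-k)/2}$ entries are necessary near every such corpus. Weakly correlated corpora attain the smaller exponent. A hinged corpus, also covered by the upper bound, attains the larger. One convex program achieves both.

Third, we convert recovery into routing guarantees. Simulating Recollection on the recovered geometry gives sublinear cumulative regret, whereas logging RF-Mem's mean and entropy can leave linear regret.

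## 2 Related Literature

Anonymous (2026) is the closest work. It proves the single-query barrier and shows that RF-Mem's execution depends only on the Gram matrix of the query and the memories. Kurilenko (2026, Proposition 1) recovers document geometry from complete score tables together with query–query inner products. Gram completion through rigidity (Singer & Cucuringu, 2010) uses observed entries as equations. Our observer has no information about the queries and may retain just one score from each.

Leakage attacks reconstruct one-dimensional databases from nearest-neighbor responses, using uniform queries or repeated search tokens (Kornaropoulos et al., 2019; 2020). Three-way rankings identify correlated probit models under a Gaussian utility law (Cherapanamjeri et al., 2025). Our identification result needs only full support of the query law.

Geometrically, our records are the edge values of a spherical alpha filtration (Edelsbrunner & Mücke, 1994). The sign pattern in Lemma 1 is the spherical form of the optimality conditions of Bauer & Edelsbrunner (2017). Gameiro et al. (2016) and Beers et al. (2024) study local recovery from alpha or Čech barcodes, which carry no vertex labels. We use labeled edges and obtain a global inverse. Maximizing spread by semidefinite programming follows Weinberger & Saul (2006), and Winter (2024) uses a weighted spread to reconstruct polytopes from edge lengths and additional data. In our problem the edge lengths are themselves unknown. The statistical analysis builds on ideas from endpoint estimation (Hall, 1982) and Le Cam's two-point method (Tsybakov, 2009).

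## 3 RF-Mem and the Logged-Query Setup

Let $d\ge3$ and $n\ge2$. A corpus $\mathcal M=(z_1,\dots,z_n)$ consists of unit vectors in $\mathbb R^d$. Let $Z$ have rows $z_i^\top$ and put $\Gamma=ZZ^\top$. For an index set $A$, write $Z_A$ for its rows, $\Gamma_A$ for their Gram matrix, and $H_A$ for their span. Let $\mathfrak C_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal.

A query $q\in\mathbb S^{d-1}$ has profile $V=Zq$ and ordered scores $S_1\ge\dots\ge S_n$, with ties broken by index. We use the same notation for vectors of any norm. For $k\le n$, the **depth-$k$ entry** of $q$ is

$$\{(i,V_i):i\in I(q)\},\qquad I(q)=\mathrm{Top}_k(q).$$

The log holds the entries of $T$ independent queries with unknown law $\mu$. It contains no queries, relevance labels, or Recollection outcomes. The uniform probability measure on the sphere is $\sigma$.

A **tie set** is the set of indices attaining $S_1(x)$ for some $x$ with $S_1(x)>0$. The corpus is **simplicial** if the memories in every tie set are linearly independent. Let $r\le n$ be the largest integer such that any $r$ memories are linearly independent. The corpus is in **general position** if $r=\min\{n,d\}$ and any $d+1$ memories are affinely independent. General position is an open condition of full measure. It implies simpliciality, because a tie set lies in an affine hyperplane.

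Familiarity returns $\mathrm{Top}_K(q)$. An action's loss is the indicator that it misses the relevant index, plus a fixed cost. Recollection costs $\Delta_c\in(0,1)$ more than Familiarity. Our explicit routing results use mixing parameter $\alpha\in[0,1)$, one beam, two rounds, fanout $F$, and $3F\le K\le n$. Under the Bag semantics recorded by Anonymous (2026, Appendix A.3), Recollection then returns $I_0\cup I_1$. Here $I_0=\mathrm{Top}_F(q)$, and $I_1$ indexes the $2F$ largest values of

$$u_l=(1+\alpha)V_l+(1-\alpha)\frac{(\Gamma\mathbf 1_{I_0})_l}{(\mathbf 1_{I_0}^\top\Gamma\mathbf 1_{I_0})^{1/2}}.\tag{1}$$

A router sees the log and the complete profile of a fresh query. Its regret $\mathrm{Reg}_T$ is its expected loss minus that of the optimal router that knows the corpus and the query.

## 4 Geometry from Runner-Up Scores

For a pair $e=\{i,j\}$, define its **record**

$$\tau_e=\max\{s:\ V_i(x)=V_j(x)=S_1(x)=s\text{ for some }\|x\|\le1\}\in[0,1].$$

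Call $e$ an **edge** if $\tau_e>0$, and write $\mathcal E$ for the set of edges. The empirical record $\widehat\tau_e$ is the largest positive $S_2$ among logged entries with top pair $e$, or zero if there is none. By Lemma 1, $\widehat\tau_e$ increases to $\tau_e$ almost surely when the corpus is simplicial and $\mu$ has full support.

If no other memory outranks $i$ and $j$ at their normalized midpoint, then $\tau_e=\sqrt{(1+\Gamma_{ij})/2}$. Otherwise the record depends on a whole Gram block, whose other members are not named in that pair's entries. The next theorem untangles all these blocks at once.

**Theorem 1 (Runner-up records determine the geometry).** *Let $\mathcal M$ be simplicial. Let $\mathfrak K$ be the set of $G\in\mathfrak C_n$ such that, for every edge $\{i,j\}$, some $v\in\mathbb R^n$ satisfies*

$$v_i=v_j=\max_l v_l=\tau_{ij},\qquad G\succeq vv^\top.$$

*There is $\omega_0=\omega_0(\mathcal M)\ge1$ such that, for every $\omega\ge\omega_0$, the matrix $\Gamma$ is the unique solution of*

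$$\min_{G\in\mathfrak K}\ \sum_{i<j}\omega^{\tau_{ij}}G_{ij}.\tag{2}$$

*In particular, two simplicial corpora with the same records have the same Gram matrix, even if their ambient dimensions differ.*

By a Schur complement, (2) is a semidefinite program. It has no rank constraint.

**Corollary 1 (The geometry loss disappears).** *If $\mathcal M$ is simplicial and $\mu$ has full support, the infinite sequence of top pairs and runner-up scores determines $\Gamma$ almost surely. Under Assumption 2, this sequence and the current profile determine the full RF-Mem execution and an optimal action, for any beam width and finite round limit.*

## 5 What a Log Cannot Omit

Corollary 1 uses two identities and one score per query. More scores cannot replace the second identity, and more identities cannot replace the score.

**Theorem 2 (Persistence of the barrier).** *Let $d\ge5$, $n=4$, $F=1$, and $K=3$, with memory $4$ relevant. There are two corpora $\mathcal M_\pm$ in general position with the following property. Suppose that each log entry is replaced by either*

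*(a) the index of the winner and the complete sorted vector $(S_1,\dots,S_4)$; or*

*(b) the complete ranking of the indices, without scores.*

*For every $\delta\in(0,1)$, there are query laws $\mu_\pm$, with densities bounded above and away from zero, under which the two logs have the same law and every router satisfies*

$$\max\{\mathrm{Reg}_{T,+},\mathrm{Reg}_{T,-}\}\ge(1-\delta)\,\Delta_c(1-\Delta_c)\qquad\text{for all }T.$$

Case (a) covers depth-one logs and logs of the mean and entropy. The value $\Delta_c(1-\Delta_c)$ is the single-query minimax regret found by Anonymous (2026).

## 6 Log Depth and the Rate of Recovery

Say that $G\in\mathfrak C_n$ **explains** the entry of $q$ if some $v\in\mathbb R^n$ satisfies

$$v_i=V_i\ \ (i\in I(q)),\qquad v_l\le S_k\ \ (l\notin I(q)),\qquad G\succeq vv^\top.$$

The true matrix explains every entry, since $\Gamma-VV^\top=Z(\mathrm{Id}-qq^\top)Z^\top\succeq0$. For $k\ge2$, let $\widehat\Gamma$ be the solution of least Frobenius norm of

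$$\min\Big\{\sum_{i<j}\omega^{\widehat\tau_{ij}}G_{ij}:\ G\in\mathfrak C_n\text{ explains all }T\text{ entries}\Big\}.\tag{3}$$

This program has size polynomial in $n$ and $T$, and it uses neither $d$ nor $\mu$.

Each edge record is attained at a unique unit vector $q^e$, its **witness** (Lemma 1). Let $A_e$ be the tie set of $q^e$. Put $a=\max_{e\in\mathcal E}|A_e|\le d$, with $a=0$ if there are no edges, and define

$$\gamma=\begin{cases}\tfrac12(d-\min\{k,r\}),&a\le k,\\[2pt] \max\{d-k,\ \tfrac12(d-r)\},&a>k.\end{cases}\tag{4}$$

**Theorem 3 (Recovery from a truncated log).** *Let $\mathcal M$ be simplicial, $2\le k\le n$, and $\omega\ge\omega_0$. There is $c=c(\mathcal M,k,\omega)>0$ such that, whenever $\mu\ge\kappa\sigma$,*

$$\mathbb P\big(\|\widehat\Gamma-\Gamma\|_{\max}>\varepsilon\big)\le n^2\exp(-c\kappa T\varepsilon^\gamma)\qquad(0<\varepsilon\le1).$$

*Thus the expected error is $O(T^{-1/\gamma})$ if $\gamma>0$. If $\gamma=0$, then $\widehat\Gamma=\Gamma$ with probability at least $1-n^2e^{-c\kappa T}$.*

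Call a corpus **weakly correlated** if it is in general position and $|\Gamma_{ij}|<1/3$ for all $i\ne j$. Then $\Gamma_{il}+\Gamma_{jl}<1+\Gamma_{ij}$ for distinct $i,j,l$, so every witness is a normalized midpoint and $a=2$. Theorem 3 gives the following rates.

| Depth | Corpus | Error |
|---|---|---|
| $2\le k<d$ | weakly correlated | $O(T^{-2/(d-k)})$ |
| $2\le k<d$ | general position, or simplicial with $r\ge d-2$ | $O(T^{-1/(d-k)})$ |
| $k\ge d$ | general position | zero, except with exponentially small probability |

Corollary 2 in Appendix D shows that the choice $\omega=\log T$ is consistent without knowledge of $\omega_0$. For the lower bounds, write $\mathcal P(\bar\kappa)=\{\mu:\tfrac12\sigma\le\mu\le\bar\kappa\sigma\}$.

**Theorem 4 (Both exponents are optimal).** *Fix $2\le k<d$ and consider either of the following settings.*

*(a) $\mathcal U$ is any neighborhood of any corpus in general position with $n\ge k$, and $\gamma_*=(d-k)/2$.*

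*(b) $\mathcal U$ is the family of simplicial corpora with $r\ge d-2$ constructed in Lemma 7, and $\gamma_*=d-k$.*

*There are $c>0$ and $\bar\kappa<\infty$ such that, for every sequence of estimators $\widetilde\Gamma_T$ based on the depth-$k$ log, some fixed corpus in $\mathcal U$ satisfies*

$$\limsup_{T\to\infty}\ \sup_{\mu\in\mathcal P(\bar\kappa)}\mathbb P\big(\|\widetilde\Gamma_T-\Gamma\|_{\max}\ge cT^{-1/\gamma_*}\big)\ge\tfrac14.$$

Weak correlation is an open condition, so part (a) matches the first row of the table. Part (b) matches the second. In general position, $d$ is therefore the smallest depth that permits exact recovery from a finite log.

## 7 Routing Regret on a Persistent Corpus

The **plug-in router** evaluates (1) with $\widehat\Gamma$ in place of $\Gamma$ and takes the action with the smaller predicted loss. It takes Familiarity if the denominator vanishes.

**Theorem 5 (Regret from a truncated log).**

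*(a) Under the hypotheses of Theorem 3 and Assumptions 1 and 2, the plug-in router has $\mathrm{Reg}_T=O(T^{-1/\gamma})$ if $\gamma>0$, and exponentially small regret if $\gamma=0$. Hence*

$$\sum_{s\le T}\mathrm{Reg}_s=\begin{cases}O(T^{1-1/\gamma}),&\gamma>1,\\ O(\log T),&\gamma=1,\\ O(1),&\gamma<1.\end{cases}$$

*(b) Let $k\ge2$, $\max\{4,k\}\le n<d$, $F=1$, and $K=3$, with memory $n$ relevant. Put $\gamma=(d-k)/2$. There is $\bar\kappa$ such that every router satisfies*

$$\limsup_{T\to\infty}\ T^{1/\gamma}\sup_{\mu\in\mathcal P(\bar\kappa)}\mathrm{Reg}_T>0$$

*on some fixed weakly correlated corpus. The same statement holds for the average $T^{-1}\sum_{s\le T}\mathrm{Reg}_s$.*

## 8 Discussion

The geometry missing from one Familiarity result is present in the history of such results. Whether the routing barrier survives depends on what is retained: it can survive the mean and entropy indefinitely, but it does not survive two identities and a runner-up score.

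The lower bounds show what this costs. With hundreds of dimensions and short lists, the optimal rate is extremely slow when the query law is unknown. This supports paying for the direct probes studied by Anonymous (2026).

Our constants depend on the corpus, and we assume exact scores and query coverage. Non-simplicial corpora are not covered. The hinged corpus is not in general position, so the worst exponent within general position is determined only up to a factor of two. The regret rate is matched only for weakly correlated corpora with $n<d$. The lower bounds do not apply to routers that also learn from executed Recollections.

**Reproducibility statement.** All results are theoretical. Appendix B lists the assumptions, and Appendices C–E contain the constructions and proofs.

## References

Anonymous. When familiarity is not enough: Geometry and regret in dual-process memory routing. Under review at ICLR 2027, 2026.

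U. Bauer and H. Edelsbrunner. The Morse theory of Čech and Delaunay complexes. *Transactions of the AMS*, 369, 2017.

D. Beers, H. A. Harrington, J. Leygonie, U. Lim, and L. Theran. Fibers of point cloud persistence. arXiv:2411.08201, 2024.

Y. Cherapanamjeri, C. Daskalakis, G. Farina, and S. Mohammadpour. Learning correlated reward models: Statistical barriers and opportunities. arXiv:2510.15839, 2025.

H. Edelsbrunner and E. P. Mücke. Three-dimensional alpha shapes. *ACM Transactions on Graphics*, 13, 1994.

M. Gameiro, Y. Hiraoka, and I. Obayashi. Continuation of point clouds via persistence diagrams. *Physica D*, 334, 2016.

P. Hall. On estimating the endpoint of a distribution. *Annals of Statistics*, 10, 1982.

E. M. Kornaropoulos, C. Papamanthou, and R. Tamassia. Data recovery on encrypted databases with k-nearest neighbor query leakage. *IEEE Symposium on Security and Privacy*, 2019.

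E. M. Kornaropoulos, C. Papamanthou, and R. Tamassia. The state of the uniform: Attacks on encrypted databases beyond the uniform query distribution. *IEEE Symposium on Security and Privacy*, 2020.

S. Kurilenko. Query exposure and ranking fidelity in policy-controlled vector search. arXiv:2612.31581, 2026.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. *International Journal of Computer Vision*, 70, 2006.

M. Winter. Rigidity, tensegrity, and reconstruction of polytopes under metric constraints. *International Mathematics Research Notices*, 2024(9), 2024.

Y. Zhang et al. Evoking user memory: Personalizing LLM via recollection-familiarity adaptive retrieval. *ICLR*, 2026.

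## A Supplementary Statements

**Relation to the single-query analysis.** Corollary 9 of Anonymous (2026) considers repeated decisions, but redraws a memory each time so that history is uninformative. Our corpus stays fixed, so the two results are consistent.

We use Lemma 2 of that paper, only in Corollary 1. It concerns a deterministic RF-Mem implementation with finitely many rounds, exact inner-product retrieval, distance-based clustering, fixed tie rules, and nonzero normalizations. It states that the execution is a function of the Gram matrix of $(q,z_1,\dots,z_n)$.

**Two standard facts about $\sigma$.** First, suppose that $Z_A$ has $m<d$ independent rows and $q\sim\sigma$. Then $v=Z_Aq$ has density

$$f_A(v)=c_{d,m}(\det\Gamma_A)^{-1/2}\big(1-v^\top\Gamma_A^{-1}v\big)^{(d-m-2)/2}\tag{5}$$

on $\{v^\top\Gamma_A^{-1}v<1\}$. The direction of the component of $q$ orthogonal to $H_A$ is uniform and independent of $v$.

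Second, the unit vectors within distance $h\le1$ of a subspace of dimension $m\ge1$ have measure of order $h^{d-m}$. The same order holds inside any fixed neighborhood of a unit vector of that subspace. We call this the **tube estimate**.

## B Assumptions

**Assumption 1 (Coverage).** The query law satisfies $\kappa\sigma\le\mu\le\bar\kappa\sigma$ for some $0<\kappa\le\bar\kappa<\infty$.

**Assumption 2 (Relevance and implementation).** Given the query and the past, the relevant index equals $i$ with probability $p_i(V)$, where the function $p$ is known to the router. The implementation belongs to the class described in Appendix A, and its normalizations are nonzero almost surely.

The relevance condition includes a fixed relevant index, as in Theorem 1 of Anonymous (2026). Theorems 1, 3, and 4 do not use Assumption 2.

## C Lemmas

The corpus is simplicial in Lemmas 1–5. For $G\in\mathfrak C_n$, put $D=G-\Gamma$, which has zero diagonal. For a nonempty index set $I$, define the open convex cone

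$$O_I=\{x:\ V_i(x)>V_l(x)\text{ for all }i\in I,\ l\notin I\}.$$

**Lemma 1 (Structure of a witness).** *If a unit query has top pair $e$, then $S_2\le\tau_e$. If $e=\{i,j\}$ is an edge, then:*

*(i) exactly one vector $q^e$ in the unit ball has $V_i=V_j=S_1=\tau_e$, and it has norm one;*

*(ii) $q^e=Z^\top\lambda^e$, where $\lambda^e$ is supported on $A_e$, $\lambda_i^e,\lambda_j^e>0$, and $\lambda^e_l\le0$ for $l\notin e$;*

*(iii) every other pair $f\subseteq A_e$ has $\tau_f>\tau_e$;*

*(iv) $q^e$ lies in the closure of $O_I$ for every nonempty $I\subseteq A_e$.*

*Proof.* Suppose that $V_i(q)\ge V_j(q)=S_2(q)$ are the top two scores. The segment from $q$ to $z_j$ lies in the unit ball. Along it, $V_j\ge S_2(q)$ and $V_j\ge V_l$ for $l\notin e$, while $V_i-V_j$ passes from nonnegative to nonpositive. A point where this difference vanishes shows that $\tau_e\ge S_2(q)$.

For an edge, let $x$ be the unique point of least norm in the nonempty polyhedron $\{V_i=V_j=1,\ V_l\le1\ (l\notin e)\}$. By scaling, $\tau_e=1/\|x\|$ and $q^e=x/\|x\|$, which proves (i).

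The Karush–Kuhn–Tucker conditions give $q^e=Z^\top\lambda$, with $\lambda$ supported on $A_e$ and $\lambda_l\le0$ off $e$. Taking the inner product with $q^e$ gives $\sum_l\lambda_l=1/\tau_e$. If $\lambda_j\le0$, then every coefficient except $\lambda_i$ is nonpositive, so

$$\tau_e=\sum_l\lambda_l\Gamma_{il}\ge\sum_l\lambda_l=1/\tau_e.$$

This forces $\tau_e=1$ and $z_i=q^e=z_j$, contradicting independence. Hence $\lambda_j>0$, and likewise $\lambda_i>0$. This proves (ii).

A pair $f\ne e$ omits a member of $e$, say $i$. By independence, choose $y$ with $V_i(y)=-1$ and $V_l(y)=0$ on $A_e\setminus\{i\}$. Then $\langle q^e,y\rangle=-\lambda_i<0$. For small $t>0$, the vector $q^e+ty$ has norm below one, top score $\tau_e$, and tie set $A_e\setminus\{i\}$. Normalizing it proves (iii).

For (iv), add to $q^e$ a small positive multiple of a vector that scores one on $I$ and zero on $A_e\setminus I$. □

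**Lemma 2 (Edges bound all other entries from below).** *Let $\theta>0$ be the least eigenvalue of $\Gamma_A$ over all tie sets $A$. For $G\in\mathfrak C_n$, put $\delta=\max_{e\in\mathcal E}|D_e|$, with $\delta=0$ if there are no edges. Then $D_{ij}\ge-2n\delta/\theta$ for all $i,j$.*

*Proof.* For $x$ in the cone generated by the memories, consider the linear program

$$\min\{\mathbf 1^\top\chi:\ \chi\ge0,\ Z^\top\chi=x\}.$$

Its dual is $\max\{\langle x,y\rangle:Zy\le\mathbf 1\}$. Fix a dual solution $y$. Every primal solution is supported on $\{l:V_l(y)=1\}$, which is empty or a tie set. The primal solution $\chi(x)$ is therefore unique.

Conversely, by complementary slackness, any $\chi\ge0$ supported on a tie set is optimal for $x=Z^\top\chi$. Thus the finitely many closed cones generated by tie sets cover the whole cone, and $\chi(\cdot)$ is linear on each. Since $\{i\}$ is the tie set of $z_i$, the vector $\chi(z_i)$ is the $i$th basis vector.

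Subdivide the segment from $z_i$ to $z_j$ at points $x_0,\dots,x_m$ so that each piece lies in one such cone. Each increment $\psi_s=\chi(x_s)-\chi(x_{s-1})$ is supported on a tie set, all of whose pairs are edges. Hence

$$|\psi_s^\top D\psi_s|\le n\delta\|\psi_s\|^2\le\frac{n\delta}{\theta}\,\psi_s^\top\Gamma\psi_s=\frac{n\delta}{\theta}\|x_s-x_{s-1}\|^2.$$

The triangle inequality for the seminorm defined by $G$ gives

$$\sqrt{2-2G_{ij}}\le\sum_s\sqrt{\psi_s^\top G\psi_s}\le\sqrt{1+n\delta/\theta}\ \|z_i-z_j\|.$$

Square this inequality and use $\|z_i-z_j\|^2=2-2\Gamma_{ij}\le4$. □

**Lemma 3 (Sharp minimum).** *There are $\omega_0,C_*\ge1$, depending only on $\mathcal M$, with the following property. Let $\omega\ge\omega_0$ and $\xi\ge0$, and let $\frac12\omega^{\tau_e}\le w_e\le\omega^{\tau_e}$ for every pair $e$. If $G\in\mathfrak C_n$ satisfies*

$$\sum_{e}w_eD_e\le0\qquad\text{and}\qquad(\lambda^e)^\top D\lambda^e\ge-\xi\quad(e\in\mathcal E),$$

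*where the sum runs over all pairs, then $\|D\|_{\max}\le C_*\omega\xi$.*

*Proof.* Write $x_-=\max\{-x,0\}$. There is $C_0\ge1$, depending only on $\mathcal M$, such that every pair satisfies

$$(D_e)_-\le C_0\Big(\xi+\sum_{f:\,\tau_f>\tau_e}|D_f|\Big).\tag{6}$$

For an edge $e=\{i,j\}$, expand $(\lambda^e)^\top D\lambda^e$. By Lemma 1, the coefficient $2\lambda^e_i\lambda^e_j$ of $D_e$ is positive, and every other pair that occurs has a larger record. For a non-edge, $\tau_e=0$ and (6) follows from Lemma 2.

Let $N=\binom n2$. Let $g$ be the least positive difference between two records, with $g=1$ if all records agree. If $\tau_f>\tau_e$, then $w_e\le2\omega^{-g}w_f$. Put $X=\sum_ew_e|D_e|$. By (6),

$$X=\sum_ew_eD_e+2\sum_ew_e(D_e)_-\le2C_0N\omega\xi+4C_0N\omega^{-g}X.$$

Take $\omega_0=(8C_0N)^{1/g}$. Then $X\le4C_0N\omega\xi$. Since $w_e\ge1/2$, the claim holds with $C_*=8C_0N$. □

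Call $\lambda\in\mathbb R^n$ **admissible** for a unit query $q$ if $\lambda_l\le0$ for all $l\notin I(q)$. Its **defect** is

$$\operatorname{def}(q,\lambda)=\|q-Z^\top\lambda\|^2+2\sum_{l\notin I(q)}|\lambda_l|\,(S_k-V_l).$$

**Lemma 4 (The constraint from one entry).** *If $G$ explains the entry of $q$ and $\lambda$ is admissible for $q$, then $\lambda^\top D\lambda\ge-\operatorname{def}(q,\lambda)$.*

*Proof.* Let $v$ be the explaining vector. Admissibility gives

$$\lambda^\top v\ge\langle Z^\top\lambda,q\rangle-\sum_{l\notin I(q)}|\lambda_l|(S_k-V_l).$$

Also $\lambda^\top G\lambda\ge(\lambda^\top v)^2\ge2\lambda^\top v-1$. Subtract $\lambda^\top\Gamma\lambda=\|Z^\top\lambda\|^2$ and use $\|q\|=1$. □

**Lemma 5 (Frequency of informative queries).** *Fix $2\le k\le n$, an edge $e$, and $\eta>0$. Let $U_e(\xi)$ be the set of unit queries having an admissible $\lambda$ with $\|\lambda-\lambda^e\|_1\le\eta$ and defect at most $\xi$. There is $c>0$ such that $\sigma(U_e(\xi))\ge c\,\xi^\gamma$ for all $\xi\in(0,1]$.*

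*Proof.* The set is semialgebraic, hence measurable.

*Case $|A_e|\le k$.* Start with $A=A_e$ and $p=q^e\in H_A\cap O_A$. While $|A|<\min\{k,r\}$, choose $l\notin A$ with the largest score at $p$. Replace $p$ by $p+tz_l$ for a small $t>0$, and add $l$ to $A$. The memories are distinct, so $l$ gains strictly more score than any other memory. Hence $p\in H_A\cap O_A$ remains true.

At the end, $A$ is independent and $\min\{k,r\}\le|A|\le k$. Normalize $p$. If the steps were small enough, its coefficients on $A$ are within $\eta/2$ of $\lambda^e$.

For $q$ in a sufficiently small fixed neighborhood of $p$, we have $A\subseteq I(q)$. The coefficient vector $\lambda$ of the projection of $q$ onto $H_A$ is within $\eta$ of $\lambda^e$. It vanishes off $A$, so it is admissible and has defect $\operatorname{dist}(q,H_A)^2$. The tube estimate gives measure at least $c\,\xi^{(d-|A|)/2}$, and $(d-|A|)/2\le\gamma$ in both cases of (4).

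*Case $|A_e|>k$.* Here $k<d$ and $\gamma\ge d-k$. Fix $I$ with $e\subseteq I\subset A_e$ and $|I|=k$. For $x\in O_I$, let $m(x)$ be the point of least norm in

$$\{y:\ Z_Iy=Z_Ix,\ \ V_l(y)\le S_k(x)\ (l\notin I)\}.$$

It depends only on $Z_Ix$, and $\|m(x)\|\le\|x\|$. The optimality conditions give $m(x)=Z^\top\lambda(x)$. For $l\notin I$, the coefficient $\lambda_l(x)$ is nonpositive, and it vanishes unless $V_l(m(x))=S_k(x)$.

Let $x\to q^e$ within $O_I$, as Lemma 1(iv) permits. Every limit point of $m(x)$ lies in the unit ball and gives both members of $e$ the top score $\tau_e$. Thus $m(x)\to q^e$ by Lemma 1(i). It follows that $\lambda(x)$ is eventually supported on the independent set $A_e$, and therefore $\lambda(x)\to\lambda^e$.

We can consequently fix a Euclidean ball $\mathcal B\subset O_I$ such that, for all $x\in\mathcal B$ and all $y$ on the segment $[m(x),x]$,

$$\tfrac12\le\|y\|\le2,\qquad\|x-m(x)\|\le\tfrac12,\qquad\big\|\lambda(x)/\|y\|-\lambda^e\big\|_1\le\eta.$$

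For $t\in(0,1]$ and $x\in\mathcal B$, put

$$y=m(x)+t(x-m(x)),\qquad q=y/\|y\|,\qquad\lambda=\lambda(x)/\|y\|.$$

Then $y\in O_I$ and $Z_Iy=Z_Ix$, so $\lambda$ is admissible for $q$. We have $\|q-Z^\top\lambda\|\le t$. If $l\notin I$ and $\lambda_l\ne0$, then

$$S_k(q)-V_l(q)=\langle m(x)-y,z_l\rangle/\|y\|\le t.$$

The defect is therefore at most $Lt$, where $L=1+2(\|\lambda^e\|_1+\eta)$. Take $t=\xi/L$.

On each fiber $\{Z_Ix=\text{const}\}$, which has dimension $d-k$, the map $x\mapsto y$ is a homothety of ratio $t$. By Fubini's theorem, the set $\{sq:q\in U_e(\xi),\ 0<s\le2\}$ has volume at least $t^{d-k}\operatorname{vol}(\mathcal B)$. Its volume is a fixed multiple of $\sigma(U_e(\xi))$. □

**Lemma 6 (Moving a query while preserving scores).** *For $\theta>0$, there is $C=C(d,\theta)$ with the following property. Let $Z_A$ and $Z'_A$ have at most $d-1$ unit rows and least singular values at least $\theta$, with corresponding rows within distance $\varepsilon$. Suppose that $b>0$ and $C\varepsilon\le b^2\le1$. On $\{q\in\mathbb S^{d-1}:\operatorname{dist}(q,H_A)\ge b\}$ there is a map $\Phi_A$ into the sphere such that*

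$$Z'_A\Phi_A(q)=Z_Aq,\qquad\|\Phi_A(q)-q\|\le C\varepsilon/b.$$

*The image under $\Phi_A$ of the restriction of $\sigma$ to this set is at most $C\sigma$.*

*Proof.* Write $q=Z_A^\top\Gamma_A^{-1}v+\rho u$, where $v=Z_Aq$, $u\in H_A^\perp$ is a unit vector, and $\rho=(1-v^\top\Gamma_A^{-1}v)^{1/2}\ge b$. Put $\rho'^2=1-v^\top(\Gamma'_A)^{-1}v$. Then $|\rho'^2-\rho^2|=O(\varepsilon)$, which is at most $b^2/2$ for large $C$. Thus $\rho'>0$ is well defined, $\rho'/\rho\in[1/2,2]$, and $|\rho'-\rho|=O(\varepsilon/b)$.

The orthogonal projections onto $H_A^\perp$ and $(H'_A)^\perp$ differ by $O(\varepsilon)$. Restrict the second to $H_A^\perp$ and let $Q$ be the isometric factor in its polar decomposition. Then $\|Qu-u\|=O(\varepsilon)$. Set

$$\Phi_A(q)=(Z'_A)^\top(\Gamma'_A)^{-1}v+\rho'Qu.$$

This is a unit vector with the required scores and displacement. By (5), the density of the image measure with respect to $\sigma$ is either zero or

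$$(\det\Gamma'_A/\det\Gamma_A)^{1/2}(\rho/\rho')^{d-|A|-2},$$

which is bounded. □

A **path** is a continuously differentiable family of corpora $\mathcal M(t)$ on a compact interval $J$ of positive length.

**Lemma 7 (A hinged corpus).** *For every $d\ge3$, there are $b,t_0>0$ and a path on $[t_0,2t_0]$, with $n>d$ and two distinguished memories $z_\pm$, such that:*

*(i) every corpus is simplicial, $r\ge d-2$, any $d-1$ memories are affinely independent, and $\langle z_+,z_-\rangle=2t^2-\frac12$;*

*(ii) if $A$ omits $+$ or $-$, a rotation through an angle $O(|t-t'|)$ carries the rows of $Z_A(t)$ to those of $Z_A(t')$;*

*(iii) if $A$ contains both and $|A|\le d-1$, then $A$ is independent, and every unit $q$ with $\min_{l\in A}V_l\ge\max_{l\notin A}V_l$ has $\operatorname{dist}(q,H_A)\ge b$.*

*Proof.* Let $W$ be a subspace of dimension $d-2$, and let $\zeta_1,\zeta_2$ be an orthonormal basis of $W^\perp$. Choose $y_0\in W$ of norm $1/2$ and unit vectors $y_1,\dots,y_m\in W$ with three properties:

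1. Any $d-2$ of $y_0,\dots,y_m$ are linearly independent.
2. Any $d-1$ of $y_1,\dots,y_m$ are affinely independent.
3. Every $x\in W$ has $\langle x,y_l\rangle\ge\frac34\|x\|$ for at least $d-2$ indices $l\ge1$.

For $d=3$, take the two unit vectors of $W$. For $d\ge4$, take $d-2$ copies of a fine net of the unit sphere of $W$ and perturb them generically. Property 3, applied to $x$ and $-x$, gives $m\ge2(d-2)$.

By property 1, there is $L\ge2$ such that $|s|\le L\|sy_0+y\|$ whenever $y$ lies in the span of at most $d-3$ of $y_1,\dots,y_m$. Choose $t_0$ with $4Lt_0^2<1/4$. The corpus consists of $y_1,\dots,y_m$ and

$$z_\pm=y_0+t\zeta_1\pm\sqrt{3/4-t^2}\,\zeta_2.$$

The vectors $z_\pm$ are independent modulo $W$, so they take part in no linear dependence. The $y_l$ in a tie set lie in an affine hyperplane of $W$. There are therefore at most $d-2$ of them, and they are independent. These observations give (i) and the independence in (iii). Rotations of $W^\perp$ give (ii).

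Suppose that $q\in H_A$ satisfies the ordering in (iii). Write $q=x+st\zeta_1+s'\zeta_2$, where $x=sy_0+y$ and $y$ lies in the span of the at most $d-3$ vectors $y_l$ in $A$. Then

$$\min\{V_+,V_-\}\le\big(\tfrac12+Lt^2\big)\|x\|-|s'|\sqrt{3/4-t^2}.$$

By property 3, some memory outside $A$ scores at least $\frac34\|x\|$. Since $Lt^2<1/4$, we obtain $x=0$ and $s'=0$, hence $s=0$ and $q=0$. So no unit query with this ordering lies in $H_A$. Compactness in $(t,q)$, over finitely many sets $A$, supplies $b$. □

**Lemma 8 (Nearly indistinguishable logs).** *Fix $2\le k<d$. Take either a path of corpora in general position with $n\ge k$ and $\gamma_*=(d-k)/2$, or the path of Lemma 7 with $\gamma_*=d-k$. There are constants $C,\bar\kappa$ and laws $\mu_{t,t'}\in\mathcal P(\bar\kappa)$, defined and Borel in $(t,t')$ for small $|t-t'|>0$, with the following property. The entry laws of $(\mathcal M(t),\mu_{t,t'})$ and $(\mathcal M(t'),\mu_{t',t})$ have total variation distance at most $C|t-t'|^{\gamma_*}$.*

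*Proof.* Put $\varepsilon=|t-t'|$. We construct a map $\Phi_{t,t'}$ of the sphere that sends $\sigma$ to a measure bounded by a fixed multiple of $\sigma$. Outside a bad set of measure $O(\varepsilon^{\gamma_*})$, the entry of $\Phi_{t,t'}(q)$ under $\mathcal M(t')$ will equal that of $q$ under $\mathcal M(t)$. All constants are uniform along the path, by compactness.

For a width $h$, put $A(q)=\{l:V_l\ge S_k-h\}$, with scores taken under $\mathcal M(t)$. The entry is preserved if the scores in $A(q)$ are unchanged and every other score moves by less than $h$. Let $C_1$ be a large constant.

*General position.* Take $h=b=C_1\sqrt\varepsilon$. Call $q$ good if $|A(q)|\le d-1$ and $\operatorname{dist}(q,H_{A(q)})\ge b$. For good $q$, apply the map $\Phi_{A(q)}$ of Lemma 6. The other scores move by $O(\varepsilon/b)$, which is less than $h$ for large $C_1$.

For bad $q$, consider the top $m=\min\{|A(q)|,d\}$ memories. They are independent, $q$ is within $h$ of their span, and the scores ranked $k,\dots,m$ are within $h$ of one another. These conditions bound $(d-m)+(m-k)$ independent linear functionals of $q$ by $h$. Thus $q$ lies within $O(h)$ of one of boundedly many subspaces of dimension $k$. By the tube estimate, the bad set has measure $O(h^{d-k})=O(\varepsilon^{\gamma_*})$.

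*Hinged corpus.* Take $b$ from Lemma 7 and $h=C_1\varepsilon$. Call $q$ good if $|A(q)|\le d-1$. If $A(q)$ omits $+$ or $-$, apply the rotation of Lemma 7(ii). Otherwise Lemma 7(iii) permits the map of Lemma 6. In both cases the other scores move by $O(\varepsilon)$, which is less than $h$ for large $C_1$.

For bad $q$, the memories ranked $k,\dots,d$ score within $h$ of one another. There are at most $d-1$ of them, so they are affinely independent. Again $d-k$ independent functionals are bounded by $h$, and the bad set has measure $O(h^{d-k})=O(\varepsilon^{\gamma_*})$.

*The laws.* In both cases, let $\Phi_{t,t'}$ be the identity on bad queries. It consists of boundedly many pieces, each with bounded image density, and it is jointly Borel in $(t,t',q)$. Define

$$\mu_{t,t'}=\tfrac12\sigma+\tfrac12(\Phi_{t',t})_*\sigma.$$

To couple $\mu_{t,t'}$ with $\mu_{t',t}$, draw $q\sim\sigma$ and output either $(q,\Phi_{t,t'}(q))$ or $(\Phi_{t',t}(q),q)$, with equal probability. The two entries agree unless $q$ is bad for the map used. □

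In the setting of Lemma 8, fix $\varepsilon_T=(2CT)^{-1/\gamma_*}$. When $t'=t+\varepsilon_T$, the two logs of any length up to $T$ have total variation distance at most $1/2$.

**Lemma 9 (From two points to a fixed corpus).** *In the setting of Lemma 8, let $\ell_T(t,\mu)\ge0$ be such that $\ell_T(t,\mu_{t,t'})$ is Borel in $(t,t')$. Suppose that, for all large $T$ and all $t$ and $t'=t+\varepsilon_T$ in $J$,*

$$\ell_T(t,\mu_{t,t'})+\ell_T(t',\mu_{t',t})\ge2\delta.$$

*Then some $t\in J$ satisfies $\limsup_T\sup_{\mu\in\mathcal P(\bar\kappa)}\ell_T(t,\mu)\ge\delta$.*

*Proof.* Put $g_T(t)=\min\{2\delta,\ \max_\pm\ell_T(t,\mu_{t,t\pm\varepsilon_T})\}$, omitting parameters outside $J$. Then $g_T(t)+g_T(t+\varepsilon_T)\ge2\delta$, so $\int_Jg_T\ge\delta(|J|-\varepsilon_T)$. These functions are uniformly bounded, and the reverse Fatou lemma gives $\int_J\limsup_Tg_T\ge\delta|J|$. □

## D Corollaries

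**Corollary 2 (Consistency without tuning).** *Let $\mathcal M$ be simplicial, $2\le k\le n$, and $\mu\ge\kappa\sigma$ with $\kappa>0$. Use $\omega=\log T$ in (3). There is $C=C(\mathcal M)$ such that, with probability tending to one,*

$$\|\widehat\Gamma-\Gamma\|_{\max}\le C\log T\,\big(\log^2T/T\big)^{1/(d-1)}.$$

*Proof.* Put $h=(\log^2T/T)^{1/(d-1)}$. For each edge, the open convex cone $O_e$ has $q^e$ in its closure. Its unit vectors within distance $h$ of $q^e$ therefore have measure at least $ch^{d-1}$. With probability tending to one, each of these sets contains a logged query.

For such a query, $S_2\ge\tau_e-h$, and $\lambda^e$ is admissible with defect at most $h^2+4\|\lambda^e\|_1h$. For large $T$, we have $\omega\ge\omega_0$ and $\omega^{-h}\ge1/2$. Since $\Gamma$ is feasible in (3), Lemmas 4 and 3 apply with $\xi=O(h)$. □

## E Proofs

### E.1 Proof for Theorem 1

The vectors $v=Zq^e$ show that $\Gamma\in\mathfrak K$. Let $G\in\mathfrak K$ have objective value at most that of $\Gamma$. For an edge $e$, let $v$ be the corresponding vector for $G$. The signs in Lemma 1(ii) give

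$$(\lambda^e)^\top v\ge\tau_e\sum_l\lambda^e_l=1.$$

Hence $(\lambda^e)^\top G\lambda^e\ge1=(\lambda^e)^\top\Gamma\lambda^e$. Lemma 3 with $\xi=0$ and $w_e=\omega^{\tau_e}$ gives $G=\Gamma$.

Two simplicial corpora with the same records define the same program. For $\omega$ above both thresholds, each Gram matrix is its unique solution. □

### E.2 Proof for Corollary 1

Lemma 1 gives $\widehat\tau_e\le\tau_e$. For an edge and $\delta>0$, part (iv) shows that $\{q\in O_e\cap\mathbb S^{d-1}:S_2>\tau_e-\delta\}$ is nonempty and open. Full support therefore gives $\widehat\tau_e\to\tau_e$ almost surely, and Theorem 1 determines $\Gamma$.

Together, $\Gamma$ and $V$ give the Gram matrix of the query and the memories. By the result quoted in Appendix A, they determine both returned sets. Assumption 2 then gives both conditional losses. □

### E.3 Proof for Theorem 2

Let $\Gamma_+$ equal $1/2$ on the pairs $\{1,4\}$ and $\{2,3\}$. Let $\Gamma_-$ equal $1/2$ on $\{1,2\}$ and $\{3,4\}$. Both have unit diagonal and zeros elsewhere. Their eigenvalues are at least $1/2$, so they are Gram matrices of independent corpora in $\mathbb R^d$.

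*A common set of profiles.* Put $\eta=(1-\alpha)/8$ and

$$U=\{V:\ \eta>V_1>V_2>V_3>V_4>0\}.$$

On $U$, we have $V^\top\Gamma_\pm^{-1}V\le1/8$, so the densities $f_\pm$ in (5) are bounded below there. Let $\nu_\pm$ have the bounded density $\mathbf 1_U(V)/(\operatorname{vol}(U)f_\pm(V))$ with respect to $\sigma$. Under either law, $V$ is uniform on $U$.

On $U$, Familiarity misses memory $4$ and $I_0=\{1\}$. In (1), memory $1$ and its partner score above $(1-\alpha)/2$, while the other two score below $(1-\alpha)/4$. Recollection therefore returns $\{1,4\}$ in $\mathcal M_+$ and $\{1,2\}$ in $\mathcal M_-$.

*Equal log laws.* For (a), set $\sigma_\pm=\sigma$. Both matrices are invariant under the Klein four-group, which acts transitively on the indices. Under $\sigma$, the winner is therefore uniform and independent of the sorted profile. The sorted profiles have the same law, because the two matrices differ by a relabeling.

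For (b), independence of the memories gives each of the $24$ rankings positive $\sigma$-measure. Obtain $\sigma_\pm$ by rescaling $\sigma$ on each ranking cell to have mass $1/24$.

In either case, put $\mu_\pm=(1-\delta)\nu_\pm+\delta\sigma_\pm$. These laws have the required density bounds and produce identically distributed logs.

*Regret.* Let $p$ be the router's probability of choosing Recollection given such a log and an independent uniform profile in $U$. Its two regrets are at least $(1-\delta)(1-p)(1-\Delta_c)$ and $(1-\delta)p\Delta_c$. Their maximum is smallest at $p=1-\Delta_c$, which gives the bound. □

### E.4 Proof for Theorem 3

Choose $L\ge1$ with $L\ge1+2\|\lambda^e\|_1$ for all edges. Fix $\eta=1/(2C_*\omega L)$ and $\xi=\varepsilon/(2C_*\omega)$. For each edge, consider the set $U_e(\xi)$ of Lemma 5 and the set

$$U'_e=\{q\in O_e\cap\mathbb S^{d-1}:\ \omega^{S_2}>\tfrac12\omega^{\tau_e}\}.$$

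The second is a fixed nonempty open set, by Lemma 1(iv). Each of these at most $n^2$ sets has $\mu$-measure at least $c\kappa\varepsilon^\gamma$. Except with probability at most $n^2\exp(-c\kappa T\varepsilon^\gamma)$, each contains a logged query.

Work on this event and put $D=\widehat\Gamma-\Gamma$. The weights $w_e=\omega^{\widehat\tau_e}$ satisfy the bounds of Lemma 3, including at non-edges, where $\widehat\tau_e=\tau_e=0$. Since $\Gamma$ is feasible, $\sum_ew_eD_e\le0$.

For each edge, Lemma 4 gives a vector $\lambda$ with $\|\lambda-\lambda^e\|_1\le\eta$ and $\lambda^\top D\lambda\ge-\xi$. Hence

$$(\lambda^e)^\top D\lambda^e\ge-\xi-L\eta\|D\|_{\max}.$$

Lemma 3 yields $\|D\|_{\max}\le\varepsilon/2+\|D\|_{\max}/2$, which proves the tail bound.

The error is always at most two, so integrating the tail gives the expectation bound. If $\gamma=0$, let $\varepsilon\downarrow0$. □

### E.5 Proof for Theorem 4

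For (a), move $z_1$ at unit speed along a short arc of the great circle through $z_1$ and $z_2$. This path stays in $\mathcal U$ and in general position, and the derivative of $\Gamma_{12}$ is bounded away from zero. For (b), use the path of Lemma 7. In both cases there is $c_1>0$ with

$$\|\Gamma(t)-\Gamma(t')\|_{\max}\ge2c_1|t-t'|.$$

Let $\ell_T(t,\mu)$ be the probability, under $(\mathcal M(t),\mu)$, that $\|\widetilde\Gamma_T-\Gamma(t)\|_{\max}\ge c_1\varepsilon_T$. For $t'=t+\varepsilon_T$, no estimate is at distance less than $c_1\varepsilon_T$ from both $\Gamma(t)$ and $\Gamma(t')$. The two logs of Lemma 8 have total variation distance at most $1/2$, so the two error probabilities sum to at least $1/2$. Apply Lemma 9 with $\delta=1/4$. □

### E.6 Proof for Theorem 5

*Part (a).* Condition on the log and put $\varepsilon=\|\widehat\Gamma-\Gamma\|_{\max}$. Finitely many sets $I_0$ have positive probability, and Assumption 2 makes their denominators in (1) positive. For $\varepsilon$ below a constant depending on the corpus, every predicted $u_l$ is therefore within $C\varepsilon$ of its true value.

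The predicted set $I_1$ can be wrong only if $|u_l-u_m|\le2C\varepsilon$ for some $l\ne m$. For fixed $I_0$, this difference is an affine function of $q$ with nonzero gradient $(1+\alpha)(z_l-z_m)$. Since $d\ge3$, formula (5) with one row shows that it has bounded density under $\sigma$. By Assumption 1 and a union bound, the prediction is wrong with probability $O(\varepsilon)$. After enlarging the constant, this holds for every $\varepsilon$.

A correct prediction gives an optimal action, and the conditional regret is always at most two. Thus $\mathrm{Reg}_T=O(\mathbb E\|\widehat\Gamma-\Gamma\|_{\max})$. Apply Theorem 3 and sum over $T$.

*Part (b).* Put $t_0=1/(16\sqrt n)$. For $t\in[t_0,2t_0]$, take orthonormal vectors $z_1,\dots,z_{n-1},\zeta$ and set $z_n=tz_1+\sqrt{1-t^2}\,\zeta$. This is a path of weakly correlated corpora. Let $t'=t+\varepsilon_T$ and use the laws of Lemma 8.

Put $\varrho=(1-\alpha)/(1+\alpha)$ and $h=\varrho t_0$. Let $U$ be the set of profiles with

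$$h<V_1<2h,\qquad0<V_2<h,\qquad0<V_2-V_l<h\ \ (3\le l<n),\qquad\varrho t<V_2-V_n<\varrho t'.$$

Its volume is $h^{n-1}\varrho\,\varepsilon_T$. On $U$, we have $\|V\|^2\le1/64$, and both Gram matrices have eigenvalues in $[1/2,3/2]$. By (5) and $\mu\ge\sigma/2$, the profile density on $U$ is bounded below by a positive constant in both environments.

On $U$, memory $n$ ranks last, so Familiarity misses it. Also $I_0=\{1\}$, and (1) ranks the memories by $V_l+\varrho\Gamma_{1l}$. Memory $1$ remains first, and

$$V_n+\varrho t<V_2<V_n+\varrho t'.$$

Recollection therefore fails under $\mathcal M(t)$ and succeeds under $\mathcal M(t')$.

Fix $s\le T$. Let $p(V)$ and $p'(V)$ be the probabilities of choosing Recollection given $V$, after $s$ entries from the respective environments. The total variation bound gives $|p(V)-p'(V)|\le1/2$. On $U$, the two conditional regrets sum to

$$p(V)\Delta_c+(1-p'(V))(1-\Delta_c)\ge\tfrac12\min\{\Delta_c,1-\Delta_c\}.$$

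Integrating over $U$ shows that the two values of $\mathrm{Reg}_s$ sum to at least $c\,\varepsilon_T$ for every $s\le T$, where $c>0$ does not depend on $s$, $t$, or $T$. Apply Lemma 9 to $\mathrm{Reg}_T/\varepsilon_T$, and separately to $(T\varepsilon_T)^{-1}\sum_{s\le T}\mathrm{Reg}_s$. □
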